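# Certified Lipschitz Denoisers See Superpositions as Gaussian: A Central Limit Theorem for PnP, RED and RED-PRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for denoiser-based regularization rest on global inequalities that are hard to verify. A common remedy is to use networks that satisfy them by construction. We determine the statistical price of this remedy for a broad family of image priors.

Our main result is a dimension-free central limit theorem. A network whose Lipschitz constant is certified neuron by neuron cannot tell a normalized sum of $r$ i.i.d. light-tailed images from a Gaussian image of the same covariance, once $r$ exceeds a fixed power of the logarithm of the number of neurons. Depth, weights and scalar activations are unrestricted. On such priors, no stable reconstruction built from these networks asymptotically improves on the Wiener filter, in any linear inverse problem and at any noise level.

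Since fixed-point sets are convex, the theorem also constrains RED-PRO for light-tailed priors that are not superpositions. For random low-rank images, certified networks of stretched-exponential size do no better than multiplication by a constant, while an uncertified nonexpansive network of polynomial size removes almost all of the noise.

## 1. Introduction

Recovering an image from degraded measurements requires a prior, and a denoiser is a convenient way to supply one. The Plug-and-Play Prior (PnP) [22] inserts a denoiser into a splitting algorithm. Regularization by Denoising (RED) [17] treats its residual as a gradient. RED-PRO, due to Cohen, Elad and Milanfar [6], minimizes the data term over its fixed points. That set is convex when the denoiser is demicontractive, and ideally it contains every clean image.

The authors of [6] single out a practical obstacle: no efficient test of their hypothesis is known. As a way around it, they suggest learned maps that are forced to satisfy it, on the model of Lipschitz-constrained networks. Many such constructions exist, including spectral normalization [19], sorting activations [2] and semidefinite certificates [8]; see [3] for a survey. This paper asks how much of a prior such a denoiser can use.

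Approximation theory gives an encouraging first answer. Goujon [9] and Murari *et al.* [16] recently proved that certified networks approximate every nonexpansive map, although the size bounds in [16] are exponential in the dimension. The lower bounds we know of concern particular activations, the maximum norm, or depth [2, 25, 27]. In a related direction, Hertrich and Loho [11] bounded the size of input-convex networks through extension complexity. Fawzi [7] and Song and Parrilo [20] showed that small linear and block-semidefinite programs approximate the semidefinite cone poorly. None of these results identifies the reconstruction error that a certified denoiser can attain.

Our starting point is the convexity on which RED-PRO is built. A convex set that contains the clean images also contains their averages. In high dimension these averages can be very far from Gaussian: an average of $r$ rank-one matrices has rank at most $r$. We show that certified networks cannot detect such structure. Our contributions are two-fold:

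- We prove a central limit theorem for all certified Lipschitz maps (Theorem 4.1). For light-tailed summands, its relative error is independent of the dimension and polylogarithmic in the network size. Central limit theorems with polylogarithmic dependence are known for polytopes given by their facets [5, 10]. Ours uses a coarser metric, but allows hidden variables and arbitrary depth.

- We deduce that certified reconstructions with a moderate Lipschitz constant cannot beat the Wiener filter on superposition priors (Theorem 4.2). For any light-tailed prior, a certified fixed-point set that contains the clean images nearly contains Gaussian noise of polylogarithmically smaller amplitude (Theorem 4.3). Examples show that the resulting loss can be total, and that the size bound is polynomially tight for a family of sparse models.

The proof views a certificate as a factorization of a slack kernel, after Yannakakis [23], and tests it against a signed measure, as in the hyperplane separation bound [18]. Replacing nonnegative factors by squares of low-degree polynomials is an idea of Lee, Raghavendra and Steurer [14]. Noise operators play a related role in [7] and in the recent lower bounds [13, 26]. The new ingredient is a signed coupling of a superposition with its Gaussian counterpart that has correlation close to one and is exactly nonnegative on such squares (Lemma A.1).

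Section 2 fixes the setting, and Section 3 defines certificates. Section 4 contains the main results. Section 5 treats low-rank and sparse images, and Section 6 concludes. Longer proofs are in Appendix A.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, also on matrices and tensors, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. For a map $h$, let $\Delta h=h(x)-h(x')$. The letters $C,c$ denote positive universal constants.

### 2.1. Inverse Problems

We observe
$$y=HX+e,\qquad \|H\|_{\rm op}\le1,\qquad e\sim\mathcal N(0,\sigma^2I),\quad\sigma>0. \tag{2.1}$$
The image $X\in\mathbb R^n$ is centered, has covariance $\Sigma\neq0$, and is independent of $e$. The relative error of a reconstruction map $\mathcal R$ is
$$\operatorname{err}(\mathcal R)=\|\mathcal R(y)-X\|_2/\|X\|_2 .$$
The Wiener filter $\mathcal W=\Sigma H^T(H\Sigma H^T+\sigma^2I)^{-1}$ is the best linear map. It is the best of all maps when $X$ is Gaussian. For $H=\Sigma=I$ it multiplies by $1/(1+\sigma^2)$ and has error $\sigma/\sqrt{1+\sigma^2}$.

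### 2.2. PnP, RED and RED-PRO

Given a denoiser $f$, the three frameworks define the reconstruction $x$ by
$$\begin{aligned}
&\text{PnP:}&&x=f\big(x-\mu H^T(Hx-y)\big),\\
&\text{RED:}&&H^T(Hx-y)+\lambda(x-f(x))=0,\\
&\text{RED-PRO:}&&x\in\arg\min\{|Hz-y|^2:\ z\in\operatorname{Fix}(f)\}.
\end{aligned}$$
The set $\operatorname{Fix}(f)=\{z:f(z)=z\}$ is closed and convex for demicontractive maps, and in particular for nonexpansive ones [6]. We assume it is nonempty whenever it is used.

### 2.3. Superposition Priors

Let $\xi$ be a centered random image with covariance $\Sigma$, which we call an *atom*. With independent copies $\xi_l$, set
$$X=\frac{\xi_1+\dots+\xi_r}{\sqrt r},\qquad G\sim\mathcal N(0,\Sigma). \tag{2.2}$$
The only further property of the atom that we use is the growth of its one-dimensional moments,
$$\kappa_q=\sup_{u:\ \Sigma u\ne0}\frac{\|\langle u,\xi\rangle\|_q}{\|\langle u,\xi\rangle\|_2}.$$
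We call $\xi$ *light-tailed* if $\kappa_q$ is bounded by a fixed polynomial in $q$. By Gaussian hypercontractivity, this holds for every polynomial of bounded degree in Gaussian latent variables. Thus (2.2) includes random low-rank matrices, low-rank tensors, and images made of many low-rank patch groups.

## 3. Certificates

### 3.1. Certified Lipschitz Maps

The usual way to bound the Lipschitz constant of a network is to add up one valid inequality for each nonlinearity. The following definition retains only this feature.

**Definition 3.1 (Certificate).** A kernel $K(x,x')$ has rank at most $s$ if it equals $\sum_{j\le s}a_j(x)b_j(x')$ for Borel functions $a_j,b_j$ of arbitrary sign. A map $h$ between Euclidean spaces is *$(L,N,s)$-certified* if, for all $x,x'$,
$$L^2|\Delta x|^2-|\Delta h|^2=\sum_{i=1}^NK_i(x,x')+|\Delta\omega|^2. \tag{3.1}$$
Here each $K_i$ is pointwise nonnegative and has rank at most $s$, and $\omega$ is any map into a Euclidean space. We call the left side of (3.1) the *slack*.

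One should think of $N$ as the number of nonlinearities and of $s$ as their width. Linear operations are free.

**Proposition 3.2.**

1. An affine map with linear part $A$ is $(\|A\|_{\rm op},0,s)$-certified.
2. A layer that applies $N$ arbitrary nonexpansive maps $\mathbb R^w\to\mathbb R^w$ to disjoint groups of coordinates is $(1,N,2w+2)$-certified.
3. If $h_i$ is $(L_i,N_i,s)$-certified, then $h_2\circ h_1$ is $(L_1L_2,N_1+N_2,s)$-certified, and $h_1+h_2$ is $(L_1+L_2,N_1+N_2,s)$-certified.
4. A network with $N$ slope-restricted scalar activations, for which LipSDP with diagonal multipliers [8] proves the bound $L$, is $(L,N,4)$-certified.
5. The proximal map of $\sum_{i\le N}\phi_i(A_ix)$, with convex $\phi_i:\mathbb R^w\to\mathbb R$, is $(1,N,2w+2)$-certified.
6. The projection onto the convex hull of $N$ points is $(1,N,2)$-certified.

*Proof.* See Appendix A.1. ∎

The definition therefore covers spectrally normalized and orthogonal networks with ReLU, spline or small-group sorting activations. It also covers total variation, wavelet shrinkage and convex ridge regularizers. It says nothing useful about nonlinearities that act on the whole image at once, or about networks trained with a Jacobian penalty and no certificate.

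### 3.2. Certified Denoisers

In [6], demicontractivity is derived from nonexpansiveness or from co-coercivity of the residual. Both are instances of
$$|\Delta x|^2+\beta|\Delta x-\Delta f|^2-|\Delta f|^2\ge0,\qquad 0\le\beta<1 .$$
For $\alpha=1-\beta$, the slack of $f_\alpha=(1-\alpha)\mathrm{Id}+\alpha f$ with $L=1$ is $\alpha$ times this expression, and $\operatorname{Fix}(f_\alpha)=\operatorname{Fix}(f)$. Certifying either condition thus yields a $(1,N,s)$-certified denoiser with the same fixed points. The certificate passes to the solvers.

**Proposition 3.3.** Let $f$ be $(1,N,s)$-certified.

1. Start at $H^Ty$ and perform $J$ steps of either
$$x\leftarrow f\big(x-\mu_jH^T(Hx-y)\big),\quad 0\le\mu_j\le2,$$
or
$$x\leftarrow x-\mu\big(H^T(Hx-y)+\lambda(x-f(x))\big),\quad 0<\mu\le1/(1+\lambda).$$
The output is a $(2J+1,JN,s)$-certified function of $y$.
2. Let $H$ be injective, with smallest singular value $\sigma_{\min}$. The exact PnP solution ($0<\mu\le1$) and the exact RED solution ($\lambda>0$) are $(1/\sigma_{\min},N,s)$-certified functions of $y$. The RED-PRO solution is a pointwise limit of such functions.

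*Proof.* See Appendix A.2. ∎

## 4. Gaussian Equivalence

### 4.1. A Central Limit Theorem

Let $N,s,r\ge1$, and choose any $p\ge4$ with $\kappa_{2p}<\infty$. Define
$$k=\lceil12s\log(3Nsr)\rceil,\qquad \Gamma=p\,e^{2k/p}\kappa_{2p}^4,\qquad \eta=C_0\Big(\frac{k^{28}\Gamma}{r}\Big)^{1/22}, \tag{4.1}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 4.1 (Gaussian equivalence).** Let $X$ and $G$ be as in (2.2), in any dimension. Every $(L,N,s)$-certified map $h$, and every pointwise limit of such maps, satisfies
$$\big|\,\|h(X)\|_2-\|h(G)\|_2\,\big|\le L\,\eta\,\|G\|_2 .$$

*Proof.* See Appendix A.3. ∎

For light-tailed atoms we take $p=k$. For example, if $\kappa_q\le Bq$ for all $q\ge2$, then
$$\eta\le C\,B^{2/11}\,k^{3/2}\,r^{-1/22}. \tag{4.2}$$
For bounded $s$, polylogarithmically many atoms therefore suffice against all networks of polynomial size.

If $X$ and $G$ could be coupled so as to be close, the theorem would hold for every Lipschitz map. In general they cannot, and Section 5.1 shows that the conclusion then fails without a certificate. We construct a *signed* coupling under which they are close, and show that no nonnegative kernel of low rank notices the negative mass.

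### 4.2. Consequences for PnP, RED and RED-PRO

**Theorem 4.2 (Wiener barrier).** Consider (2.1) with the prior (2.2). If $\mathcal R$ is $(L,N,s)$-certified, or is a pointwise limit of such maps, then
$$\operatorname{err}(\mathcal R)\ge\operatorname{err}(\mathcal W)-(L+1)\eta .$$

*Proof.* Fix $e$. By Proposition 3.2, the map $x\mapsto\mathcal R(Hx+e)-x$ is $(L+1,N,s)$-certified, or a limit of such maps. Apply Theorem 4.1 and then the triangle inequality in $L^2$ over $e$:
$$\|\mathcal R(HX+e)-X\|_2\ge\|\mathcal R(HG+e)-G\|_2-(L+1)\eta\|G\|_2 .$$
For the Gaussian image, $\mathcal W$ is optimal. Its error depends only on second moments, which $X$ and $G$ share. ∎

By Proposition 3.3, this applies to unrolled solvers for every $H$, and to the exact solutions of all three frameworks for injective $H$. The map $\mathcal R$ may be designed with full knowledge of the prior, $H$ and $\sigma$. Since $\mathcal W$ is linear, it is itself certified, so the bound is attained up to $(L+1)\eta$ whenever $L\ge\|\mathcal W\|_{\rm op}$.

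### 4.3. Fixed-Point Sets

Convexity lets us drop the superposition hypothesis. In parts 2 and 3 below, $\xi$ itself is the clean image.

**Theorem 4.3.** Let $f$ be $(1,N,s)$-certified and put $F=\operatorname{Fix}(f)$.

1. For $X$ and $G$ as in (2.2), $\ \big|\|\operatorname{dist}(X,F)\|_2-\|\operatorname{dist}(G,F)\|_2\big|\le2\eta\|G\|_2$.
2. If $\xi\in F$ almost surely, then for every $r$,
$$\|\operatorname{dist}(G/\sqrt r,F)\|_2\le2\eta\,\|G/\sqrt r\|_2 .$$
3. Suppose in addition that $\Sigma=I$, $\sigma\le1$, and $\kappa_q\le Bq$ for all $q\geq2$, where $B\ge1$. Then the RED-PRO estimate $P_F(\xi+e)$ satisfies
$$\|P_F(\xi+e)-\xi\|_2\ge\frac{c\,\|e\|_2}{(Bs\log 3N)^{34}} .$$

*Proof.* The projection $P_F$ is the RED-PRO solution for $H=I$. By Propositions 3.2 and 3.3, $\mathrm{Id}-P_F$ is a pointwise limit of $(2,N,s)$-certified maps. Theorem 4.1 gives part 1.

For part 2, apply part 1 to the atom $\xi/\sqrt r$, which has the same $\kappa_q$. Its superposition is the average of $\xi_1,\dots,\xi_r$, which lies in the convex set $F$.

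For part 3, take $r=\lceil C(Bs\log3N)^{34}\rceil$, so that $\eta\le1/4$ by (4.2). Write $e=\sigma G$ and $z=P_F(G/\sqrt r)$. Part 2 gives $\mathbb E\langle G,z\rangle\ge n/(2\sqrt r)$. Since $0=\mathbb E\xi\in F$, we have $|z|\le|G|$, and hence $\mathbb E|z-\xi|^2\le2n$.

Put $v=P_F(\xi+e)-\xi$ and $w=\delta(z-\xi)$ with $\delta=\sigma/(4\sqrt r)$. As $\xi+w\in F$, we have $|e-v|\le|e-w|$. Therefore
$$2\|e\|_2\|v\|_2\ge2\mathbb E\langle e,w\rangle-\mathbb E|w|^2\ge\frac{\sigma\delta n}{\sqrt r}-2\delta^2n=\frac{\|e\|_2^2}{8r}.\qquad∎$$

For bounded $B$ and $s$, part 3 limits the gain of RED-PRO denoising to $O(\log\log N)$ decibels, however small the intrinsic dimension of the prior.

## 5. Examples

In this section $H=I$, and $\sigma\in(0,1]$ is fixed.

### 5.1. Low-Rank Images

Let $\xi=uv^T$ with independent standard Gaussian vectors $u,v\in\mathbb R^d$. Then $X$ is a $d\times d$ matrix of rank at most $r$, and $\Sigma=I$.

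**Corollary 5.1.** Let $r\to\infty$ with $r=o(d)$.

1. Every $(L,N,s)$-certified denoiser with $L\le r^{1/60}$ and $s\log 3N\le r^{1/60}$ has error at least $\sigma/\sqrt{1+\sigma^2}-o(1)$.
2. Singular value thresholding [4] at level $2\sigma\sqrt d$ is nonexpansive and has error at most $6\sigma\sqrt{r/d}$.
3. Some nonexpansive ReLU network with $d^{O(1)}$ neurons has error $o(1)$.

*Proof.* See Appendix A.4. ∎

Parts 2 and 3 use standard tools, and serve to locate the obstruction. Nonexpansiveness and polynomial size together are compatible with nearly perfect denoising. Requiring a certificate removes all gain over a linear filter, even with $\exp(r^{c})$ neurons and a certified constant as large as $r^{c}$.

### 5.2. Sparse Images

Let $n+1$ be a power of two, and let $p$ be an integer with $2p<n$. There is a list of $M=2(n+1)^p$ vectors in $\{\pm1\}^n$ such that a uniformly chosen member has $2p$-wise independent unbiased coordinates [1]. Let $\xi$ be such a member. Then $X$ is $r$-sparse in a dictionary of $M$ atoms, and $\Sigma=I$.

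**Corollary 5.2.** There is $c>0$ such that the following holds as $n\to\infty$, with $r=\lfloor\sqrt n\rfloor$ and $1/c\le p\le n^c$.

1. Every $(L,N,4)$-certified denoiser with $L\le n^c$ and $N\le M^c$ has error at least $\sigma/\sqrt{1+\sigma^2}-o(1)$.
2. Some $(1,M,2)$-certified denoiser has error $o(1)$.

*Proof.* See Appendix A.5. ∎

Thus $M^{\Theta(1)}$ nonlinearities are necessary and sufficient, and the dependence on $N$ in Theorem 4.1 has the right form.

## 6. Conclusion

We have identified the asymptotically optimal error of certified Lipschitz reconstruction on light-tailed superposition priors: it is the error of the Wiener filter. To do better, a certified method needs heavy-tailed linear features in the prior, wide nonlinearities, a large Lipschitz constant, or a size exponential in a power of $r$. Wavelet shrinkage uses the first option and singular value thresholding the second.

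The results are asymptotic. The exponents in (4.1) were not optimized and give no useful numerical bound at practical image sizes. Our argument also relies on two-point certificates, whereas demicontractivity only compares an input with fixed points. It remains open whether this weaker property can be enforced directly, with a useful fixed-point set, in a general trainable architecture.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.2

1. The slack is a positive semidefinite quadratic form in $\Delta x$.

2. A block $\phi$ contributes $|u-u'|^2-|\phi(u)-\phi(u')|^2\ge0$. Expanding the squares shows that this kernel has rank at most $2w+2$.

3. Let $S_i$ be the slack of $h_i$. The slack of the composition is $L_2^2S_1+S_2(h_1(x),h_1(x'))$. For $L_1,L_2>0$, the slack of the sum is
$$(L_1+L_2)\Big(\frac{S_1}{L_1}+\frac{S_2}{L_2}\Big)+\Big|\sqrt{L_2/L_1}\,\Delta h_1-\sqrt{L_1/L_2}\,\Delta h_2\Big|^2 .$$
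If some $L_i=0$, then $h_i$ is constant and the claim is immediate.

4. Let neuron $i$ have input $u_i$, output $z_i$ and slopes in $[\alpha,\beta]$. The LipSDP condition says that the slack minus
$$\sum_i\lambda_i(\Delta z_i-\alpha\Delta u_i)(\beta\Delta u_i-\Delta z_i),\qquad\lambda_i\ge0,$$
is a positive semidefinite form in $(\Delta x,\Delta z)$. Each summand is nonnegative and has rank at most 4.

5. Let $x$ be the proximal point of $y$. Then $y-x=\sum_iA_i^Tv_i$ with $v_i\in\partial\phi_i(A_ix)$, and the least-norm choice of $(v_i)$ is Borel in $y$. Now
$$|\Delta y|^2-|\Delta x|^2=|\Delta(y-x)|^2+2\sum_i\langle A_i\Delta x,\Delta v_i\rangle .$$
Each summand is nonnegative by monotonicity and has rank at most $2w+2$.

6. Write the projection of $y$ as $x=\sum_ia_i(y)z_i$, with Borel convex weights on the given points. Put $b_i(y)=\langle y-x,x-z_i\rangle\ge0$. The slack equals
$$|\Delta(y-x)|^2+2\sum_i\big(a_i(y)b_i(y')+a_i(y')b_i(y)\big).\qquad∎$$

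### A.2. Proof of Proposition 3.3

Both $I-\mu_jH^TH$ and $x\mapsto((1-\mu\lambda)I-\mu H^TH)x+\mu\lambda f(x)$ are certified with constant 1. By Proposition 3.2, each step adds at most 2 to the constant and $N$ to the number of kernels. This proves part 1.

For part 2, the PnP solution exists uniquely by contraction, and the RED solution by strong monotonicity. Both are continuous in $y$. Put $z=y-Hx$, so that
$$|\Delta y|^2-|H\Delta x|^2=|\Delta z|^2+2\langle H^T\Delta z,\Delta x\rangle .$$
For RED, $H^Tz=\lambda(x-f(x))$, and the right side equals
$$|\Delta z|^2+\lambda|\Delta x-\Delta f(x)|^2+\lambda\big(|\Delta x|^2-|\Delta f(x)|^2\big).$$
For PnP, $x=f(v)$ with $v=x+\mu H^Tz$, and it equals
$$\big(|\Delta z|^2-\mu|H^T\Delta z|^2\big)+\mu^{-1}\big(|\Delta v|^2-|\Delta f(v)|^2\big).$$
Each expression is a multiple of a slack of $f$ plus positive semidefinite forms in increments. Adding the positive semidefinite form $|H\Delta x|^2-\sigma_{\min}^2|\Delta x|^2$ and dividing by $\sigma_{\min}^2$ gives the certificate.

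Finally, let $x_\lambda$ be the RED solution and let $w\in\operatorname{Fix}(f)$. Monotonicity of $\mathrm{Id}-f$ gives $\langle H^T(Hx_\lambda-y),x_\lambda-w\rangle\le0$, so $|Hx_\lambda-y|\le|Hw-y|$. Thus $x_\lambda$ is bounded, and $x_\lambda-f(x_\lambda)\to0$ as $\lambda\to\infty$. Every cluster point is therefore the unique RED-PRO solution. ∎

### A.3. Proof of Theorem 4.1

Let $\gamma$ be the standard Gaussian measure. The Ornstein–Uhlenbeck semigroup
$$P_tb(x)=\mathbb E\,b\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big),\qquad g\sim\gamma,$$
multiplies the Hermite component of degree $j$ by $e^{-jt}$. We use three standard facts.

- **(F1)** A polynomial $\phi$ of degree $j$ in Gaussian variables satisfies $\|\phi\|_q\le(q-1)^{j/2}\|\phi\|_2$ for $q\ge2$ [12].
- **(F2)** For i.i.d. centered real variables and $q\ge2$, $\ \|\nu^{-1}\sum_{i\le\nu}Y_i\|_q\le2\sqrt{q/\nu}\,\|Y_1\|_q$. This follows from symmetrization and Khintchine's inequality.
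- **(F3)** $P_z$ extends to an analytic family of contractions of complex $L^4(\gamma)$ on the sector $|\arg z|<\pi/4$ [21, Chapter III].

Until the last step we assume $\Sigma=I$. Write $\kappa=\kappa_{2p}\ge1$.

#### The signed coupling

Fix $t\in(0,1/4]$ and an integer $m\ge1$ such that
$$t^3r\ge576\,\Gamma m^4. \tag{A.1}$$
In particular $tr\ge m$. Put $\rho=e^{-t}$, so that $1-\rho^2\ge t$. Let $r_1=r-\lceil tr\rceil\ge(1-2t)r$. We call the first $r_1$ atoms *coupled* and the others *spare*.

Take standard Gaussian vectors $g_0,\dots,g_{r_1}$, independent of each other and of the atoms, and set
$$G_0=\frac{g_1+\dots+g_{r_1}}{\sqrt{r_1}},\qquad G=\rho G_0+\sqrt{1-\rho^2}\,g_0,\qquad D=\prod_{l=1}^{r_1}\big(1+\rho\langle\xi_l,g_l\rangle\big).$$
The vectors $X$ and $G$ are independent, and $D\in L^2$. For a square-integrable kernel $K$, define
$$\widetilde{\mathbb E}K=\mathbb E[K(X,G)\,D].$$
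Integrating $D$ over all the atoms, or over all the $g_l$, gives 1. So $\widetilde{\mathbb E}$ has the correct marginals. A direct computation gives
$$\widetilde{\mathbb E}[XG^T]=\rho^2\sqrt{r_1/r}\;I,\qquad \rho^2\sqrt{r_1/r}\ge1-4t. \tag{A.2}$$

The constant 1 and the coordinates of $\xi$ are orthonormal, and likewise for $g$. Hence the integral operator with kernel $1+\rho\langle\xi,g\rangle$ has nonzero singular values $1$ and $\rho$. Taking tensor powers,
$$|\mathbb E[a(X)b(G_0)D]|\le\|a\|_2\|b\|_2,\qquad|\widetilde{\mathbb E}[a(X)b(G)]|\le\|a\|_2\|b\|_2. \tag{A.3}$$
The second bound follows from the first because integrating out $g_0$ turns $b(G)$ into $P_tb(G_0)$. Applying (A.3) to each coordinate of a Lipschitz map $h$ gives
$$\widetilde{\mathbb E}|h(X)-h(G)|^2\ge\big(\|h(X)\|_2-\|h(G)\|_2\big)^2. \tag{A.4}$$

#### Positivity on squares

**Lemma A.1.** Assume (A.1). If $a:\mathbb R^n\to[e^{-k},1]$ is Borel and $\chi$ is a polynomial of degree at most $m$ in $(g_1,\dots,g_{r_1})$, then $\mathbb E[a(X)\chi^2D]\ge0$.

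*Proof. Step 1: one factor.* Let $\mathcal P\subset L^2(\gamma)$ be the space of polynomials of degree at most $m$ on $\mathbb R^n$. Let $\Pi$ be the projection onto its mean-zero subspace $\mathcal P_0$, and write $\partial_\xi=\langle\xi,\nabla\rangle$. Expectations in this step are over $g$ unless indicated.

Gaussian integration by parts and completion of the square give, for $\phi\in\mathcal P$,
$$\mathbb E\big[\phi^2(1+\rho\langle\xi,g\rangle)\big]=(v_\xi\phi)^2+\langle\Pi\phi,Q_\xi\Pi\phi\rangle. \tag{A.5}$$
Here $v_\xi\phi=\mathbb E\phi+\rho\,\mathbb E\partial_\xi\phi$, and $Q_\xi$ is the symmetric operator on $\mathcal P_0$ with
$$\langle\phi,Q_\xi\phi\rangle=\|\phi\|_2^2+2\rho\langle\phi,\partial_\xi\phi\rangle-\rho^2(\mathbb E\partial_\xi\phi)^2 .$$
Its mean $\bar Q=\mathbb E_\xi Q_\xi$ has quadratic form $\|\phi\|_2^2-\rho^2|\mathbb E\nabla\phi|^2$. Since $|\mathbb E\nabla\phi|\le\|\phi\|_2$, we have $\bar Q\succeq tI$. The centered part $R_\xi=Q_\xi-\bar Q$ has quadratic form
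$$2\rho\langle\phi,\partial_\xi\phi\rangle-\rho^2(\mathbb E\partial_\xi\phi)^2+\rho^2|\mathbb E\nabla\phi|^2. \tag{A.6}$$

*Step 2: a tensorized moment bound.* For a random operator $U$, let $[U]$ be the least constant such that
$$\big\|\,|(U\otimes I)\Psi|\,\big\|_{2p}\le[U]\,|\Psi|$$
for every auxiliary Euclidean space and every deterministic $\Psi$. For independent operators, conditioning gives $[U\otimes U']\le[U][U']$.

For vectors $w_i$ in a Euclidean space, Minkowski's inequality applied to the squared coordinates gives
$$\Big\|\sum_i\xi^{(i)}w_i\Big\|_{2p}\le\kappa\Big(\sum_i|w_i|^2\Big)^{1/2},$$
where $\xi^{(i)}$ are the coordinates of $\xi$. Since $\mathbb E|\nabla\phi|^2\le m\|\phi\|_2^2$ on $\mathcal P$, it follows that
$$[\partial_\xi]\le\kappa\sqrt m,\qquad[\mathbb E_g\partial_\xi]\le\kappa,\qquad[\mathbb E_g\nabla]\le1 .$$
By (A.6), $R_\xi$ is a signed sum of four operators $U^*V$ with $\sum[U][V]\le2\kappa\sqrt m+\kappa^2+1\le4\kappa^2\sqrt m$. Expand a tensor product of $j$ independent copies, and apply Cauchy–Schwarz to each term. This yields
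$$\big\|\langle\Psi,(R_{\xi_1}\otimes\dots\otimes R_{\xi_j}\otimes I)\Psi\rangle\big\|_p\le(4\kappa^2\sqrt m)^j|\Psi|^2. \tag{A.7}$$

*Step 3: expansion.* Regard $\chi$ as an element of $\mathcal P^{\otimes r_1}$. Tensorizing (A.5) gives
$$\mathbb E_g[\chi^2D]=\sum_{S\subset\{1,\dots,r_1\}}\Big\langle\Psi_S,\bigotimes_{l\in S}Q_{\xi_l}\,\Psi_S\Big\rangle .$$
Here $\Psi_S\in\mathcal P_0^{\otimes S}$ is obtained from $\chi$ by applying $\Pi$ at the positions in $S$ and $v_{\xi_l}$ at the others. It depends only on the coupled atoms outside $S$. It vanishes when $|S|>m$, because each monomial of $\chi$ involves at most $m$ positions.

Fix $S$ with $|S|\le m$, and condition on the coupled atoms outside $S$. Let $\mathbb E'$ denote expectation over the remaining atoms, namely those in $S$ and the spare ones. Norms below refer to $\mathbb E'$.

Substituting $Q=\bar Q+R$ writes the $S$-term as $\sum_{T\subset S}u_T$, where
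$$u_T=\Big\langle\Psi_S,\Big(\bigotimes_{l\in T}R_{\xi_l}\otimes\bigotimes_{l\in S\setminus T}\bar Q\Big)\Psi_S\Big\rangle .$$
The number $u_\emptyset$ is nonnegative. For $|T|=j\ge1$, the function $u_T$ depends only on $(\xi_l)_{l\in T}$ and is centered in each argument. Absorb $\bar Q^{1/2}$ into $\Psi_S$ at the positions in $S\setminus T$, apply (A.7), and use $\bar Q\succeq tI$ at the positions in $T$. We obtain
$$\|u_T\|_p\le(4\kappa^2\sqrt m/t)^j\,u_\emptyset. \tag{A.8}$$

*Step 4: exchange with spare atoms.* Choose $j$ disjoint groups of spare atoms, each of size $\nu=\lfloor tr/m\rfloor\ge tr/(2m)$. Let $\bar u_T$ be the average of $u_T$ over the $\nu^j$ ways of taking its $i$-th argument from the $i$-th group.

The variable $a=a(X)$ is invariant under permutations of the atoms. Swapping the atoms in $T$ with the chosen spare ones therefore shows that $\mathbb E'[au_T]=\mathbb E'[a\bar u_T]$.

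Applying (F2) to one group at a time, conditionally on the others, gives $\|\bar u_T\|_p\le(2\sqrt{p/\nu})^j\|u_T\|_p$. Moreover,
$$\|a\|_{p/(p-1)}\le(\mathbb E'a)^{1-1/p}\le e^{k/p}\,\mathbb E'a .$$
By Hölder's inequality and (A.8),
$$|\mathbb E'[au_T]|\le e^{k/p}\,\theta^j\,u_\emptyset\,\mathbb E'a,\qquad\theta=\frac{12\kappa^2m\sqrt p}{t^{3/2}\sqrt r}.$$
Condition (A.1) says that $e^{k/p}m\theta\le1/2$. Hence $(1+\theta)^m-1\le2m\theta$, and
$$\mathbb E'\Big[a\sum_{T\subset S}u_T\Big]\ge u_\emptyset\,\mathbb E'a\,\Big(1-e^{k/p}\big((1+\theta)^m-1\big)\Big)\ge0 .$$
Integrating over the conditioned atoms and summing over $S$ proves the lemma. ∎

#### Low-degree square roots

**Lemma A.2.** There is an integer $1\le m\le C_1k^7/t^2$, depending only on $k$ and $t$, with the following property. For every Borel $b:\mathbb R^n\to[e^{-k},1]$, some polynomial $\chi$ of degree at most $m$ satisfies $\|P_tb-\chi^2\|_2\le6e^{-k}$.

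*Proof. Step 1: derivatives.* Let $\Phi=P_tb$ and $\tau=\sqrt{1-\rho^2}$. With $\mathsf H_j$ the Hermite tensor of order $j$,
$$\nabla^j\Phi(x)=(\rho/\tau)^j\,\mathbb E[b(\rho x+\tau g)\mathsf H_j(g)] .$$
For $1\le j\le k$, take $q=2k/j$. For a unit tensor $A$, (F1) gives $\|\langle A,\mathsf H_j\rangle\|_q\le q^{j/2}\sqrt{j!}\le(2k)^{j/2}$. Also,
$$\|b(\rho x+\tau g)\|_{q/(q-1)}\le\Phi(x)^{1-1/q}\le e^{j/2}\Phi(x).$$
Hölder's inequality now gives $|\nabla^j\Phi|\le(6k/t)^{j/2}\Phi$ pointwise.

Let $\psi=\sqrt\Phi\le1$. In Faà di Bruno's formula for $\nabla^k\psi$, a partition into $i$ blocks carries a factor of absolute value at most $i!\,\Phi^{1/2-i}$. A set of size $k$ has at most $k^k$ ordered partitions, so $|\nabla^k\psi|^2\le(6k^3/t)^k$.

Let $\psi_j$ be the Hermite components of $\psi$, and put $(j)_k=j(j-1)\cdots(j-k+1)$. Then $\mathbb E|\nabla^k\psi|^2=\sum_j(j)_k\|\psi_j\|_2^2$ and $j^k\le2^k(j)_k+(2k)^k$. Therefore
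$$\sum_jj^k\|\psi_j\|_2^2\le(24k^3/t)^k .$$

Set $\delta=t/(96e^4k^3)$ and $\zeta=(I-P_\delta)^k\psi$. We have $\|\zeta\|_\infty\le2^k$. Since $(1-e^{-\delta j})^{2k}\le(\delta j)^k$, we also have $\|\zeta\|_2^2\le(24\delta k^3/t)^k$. Consequently
$$\|\zeta\|_4^4\le\|\zeta\|_\infty^2\|\zeta\|_2^2\le e^{-4k}. \tag{A.9}$$

*Step 2: approximation in $L^4$.* We use a tail-space argument in the manner of Mendel and Naor [15]. Let $m=\lceil8k/\delta^2\rceil\le C_1k^7/t^2$. Let $w$ be a unit vector of $L^{4/3}(\gamma)$ that annihilates all polynomials of degree at most $m$.

By (F3), $u(z)=\mathbb E[w\,P_z\psi]$ is analytic and bounded by 1 for $|\arg z|<\pi/4$. For $\operatorname{Re}z\ge2$, (F1) gives
$$|u(z)|\le\sum_{j>m}(\sqrt3e^{-2})^j\le e^{-m}.$$
Consider $u(z)e^{mz^2/4}$ on the triangle $\{|\arg z|<\pi/4,\ \operatorname{Re}z<2\}$. We have $\operatorname{Re}z^2=0$ on the slanted sides and $\operatorname{Re}z^2\le4$ on the vertical side. The maximum principle yields $|u(z)|\le e^{-mz^2/4}$ for real $z\in(0,2)$.

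Since $\psi=\zeta-\sum_{j=1}^k(-1)^j\binom kjP_{j\delta}\psi$ and $k\delta<2$, (A.9) gives
$$|\mathbb E[w\psi]|\le e^{-k}+2^ke^{-m\delta^2/4}\le2e^{-k}.$$
By duality, some polynomial $\chi$ of degree at most $m$ satisfies $\|\psi-\chi\|_4\le2e^{-k}$. Then $\|\psi^2-\chi^2\|_2\le\|\psi-\chi\|_4\|\psi+\chi\|_4\le6e^{-k}$. ∎

#### Nonnegative kernels of low rank

**Lemma A.3.** Assume (A.1), with $m$ from Lemma A.2. Every nonnegative kernel $K$ of rank at most $s$ with $\|K\|_4:=\|K(X,G)\|_4<\infty$ satisfies
$$\widetilde{\mathbb E}K\ge-\frac{2\|K\|_4}{Nr}.$$

*Proof.* First let $a,b$ take values in $[0,1]$. By (A.3), replacing them by $\max(a,e^{-k})$ and $\max(b,e^{-k})$ changes $\widetilde{\mathbb E}[a(X)b(G)]$ by at most $2e^{-k}$. Lemmas A.1 and A.2, together with (A.3), then give $\widetilde{\mathbb E}[a(X)b(G)]\ge-8e^{-k}$.

Next let $a,b\ge0$ have unit $L^4$ norms. Truncating them at height $e^{k/3}$ changes each by at most $e^{-k/3}$ in $L^2$. Hence, for all nonnegative $a,b\in L^4$,
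$$\widetilde{\mathbb E}[a(X)b(G)]\ge-10e^{-k/3}\|a\|_4\|b\|_4. \tag{A.10}$$

Almost every row $K(x,\cdot)$ lies in a fixed subspace $V\subset L^4(\gamma)$ of dimension at most $s$. Let $\epsilon=1/(Nsr)$. Among the nonnegative unit vectors of $V$, choose an $\epsilon$-net $\{b_i\}$ of size at most $(3/\epsilon)^s$.

Put $a(x)=\|K(x,\cdot)\|_4$, so that $\|a\|_4=\|K\|_4$. Let $i(x)$ be the first index with $\|K(x,\cdot)-a(x)b_i\|_4\le\epsilon a(x)$, and define
$$K'(x,x')=\sum_ia(x)\mathbf 1\{i(x)=i\}\,b_i(x').$$
The rows of $K-K'$ lie in $V$. Expanding them in an $L^2$-orthonormal basis of $V$ and using (A.3),
$$|\widetilde{\mathbb E}(K-K')|\le\sqrt s\,\|K-K'\|_2\le\sqrt s\,\epsilon\|K\|_4 .$$
By (A.10), $\widetilde{\mathbb E}K'\ge-10(3/\epsilon)^se^{-k/3}\|K\|_4$. By the choice of $k$ in (4.1), each of these two errors is at most $\|K\|_4/(Nr)$. ∎

#### Completion of the proof

Define $t$ by $t^{11}=576\,C_1^4k^{28}\Gamma/r$, where we may assume $C_1\ge1$. If $t>1/4$, the theorem follows for large $C_0$ from the bound $\|h(X)-h(G)\|_2\le\sqrt2L\|G\|_2$ for independent $X$ and $G$. Otherwise (A.1) holds with $m$ from Lemma A.2, and $\kappa^2/r\le t$.

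For general $\Sigma$, write $\xi=A\xi^\circ$ with $A$ injective, $AA^T=\Sigma$, and $\xi^\circ$ of identity covariance. This does not change $\kappa$. Build the signed coupling for $\xi^\circ$ and apply $A$ to both sides. Kernels pulled back by $A$ keep their sign and rank bound, so (A.4) and Lemma A.3 remain valid. By (A.2),
$$\widetilde{\mathbb E}|X-G|^2\le8t\operatorname{tr}\Sigma .$$

Applying (F1) and (F2) coordinatewise gives $\|X-G\|_8^2\le72\kappa^2\operatorname{tr}\Sigma$. Each kernel in (3.1) satisfies $0\le K_i\le L^2|\Delta x|^2$, so $\|K_i\|_4\le72\kappa^2L^2\operatorname{tr}\Sigma$. The map $\omega$ is $L$-Lipschitz by (3.1), so $\widetilde{\mathbb E}|\Delta\omega|^2\ge0$ by (A.4).

Now apply $\widetilde{\mathbb E}$ to (3.1), and use (A.4) and Lemma A.3:
$$\big(\|h(X)\|_2-\|h(G)\|_2\big)^2\le\widetilde{\mathbb E}|\Delta h|^2\le\Big(8t+\frac{144\kappa^2}{r}\Big)L^2\operatorname{tr}\Sigma\le152\,t\,L^2\|G\|_2^2 .$$
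This is the claim for certified $h$. A pointwise convergent sequence of $L$-Lipschitz maps is bounded by a constant plus $L|x|$, so the claim passes to limits by dominated convergence. ∎

### A.4. Proof of Corollary 5.1

*Part 1.* By (F1), $\kappa_q\le q$. The hypotheses give $k\le Cr^{1/60}\log r$. By (4.2),
$$(L+1)\eta\le Cr^{1/24-1/22}(\log r)^{3/2}\to0,$$
and Theorem 4.2 applies.

*Part 2.* Thresholding at $\lambda=2\sigma\sqrt d$ is the proximal map $f$ of $\lambda$ times the nuclear norm [4], so it is nonexpansive. Split $e=e_1+e_2$, where $e_1$ is $e$ with its singular values clipped at $\lambda$. The standard bounds $\mathbb E\|e\|_{\rm op}\le\lambda$ and $\operatorname{Var}\|e\|_{\rm op}\le\sigma^2$ give $\|e_2\|_2\le\sigma\sqrt d$.

Let $X=USV^T$ be a compact singular value decomposition, and put $e_\perp=(I-UU^T)e_1(I-VV^T)$. Then $f(X+\lambda UV^T+e_\perp)=X$ and $|e_1-e_\perp|\le\lambda\sqrt{2r}$. Nonexpansiveness gives
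$$\|f(X+e)-X\|_2\le(1+\sqrt2)\lambda\sqrt r+\sigma\sqrt d\le6\sigma\sqrt{rd}.$$
Finally, $\|X\|_2=d$.

*Part 3.* Let $\epsilon=1/d$. Clip the entries of $y$ to $[-d,d]$. This is a nonexpansive ReLU layer. It moves $y$ by $O(\epsilon d)$ in $L^2$, because the entries have bounded fourth moments. On the resulting box, singular values are at most $d^2$.

Let $\pi$ be the Bernstein polynomial of degree $d^5$ for scalar soft thresholding on $[-d^2,d^2]$. It is odd, 1-Lipschitz on this interval, and accurate to $\epsilon\sqrt d$. Applying $\pi$ to singular values defines a polynomial map within $\epsilon d$ of $f$ on the box.

This map is nonexpansive on the box. Indeed, for symmetric matrices with eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ and spectra in the interval,
$$|\pi(A)-\pi(B)|^2=\sum_{i,j}(\pi(\alpha_i)-\pi(\beta_j))^2\langle u_i,v_j\rangle^2\le|A-B|^2 .$$
The general case follows by symmetric dilation, since $\pi$ is odd.

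Horner's rule computes the map with $d^{O(1)}$ linear operations and squarings. Measure functions on the box by their supremum norm plus their Lipschitz constant, which is a submultiplicative norm. All constants and intermediate functions have norm at most $2^{d^{O(1)}}$.

Replace each squaring by its piecewise linear interpolant of mesh $\delta$, on an interval containing all intermediate values with margin 1. This takes $d^{O(1)}+O(\log(1/\delta))$ ReLUs [24]. The interpolation error is at most $\delta^2$ and is $\delta$-Lipschitz. By induction along the computation, for small enough $\delta=2^{-d^{O(1)}}$ the output error has norm at most $\delta2^{d^{O(1)}}\le\epsilon$.

Dividing the output by $1+\epsilon$ gives a globally nonexpansive ReLU network of size $d^{O(1)}$. Its error is at most $6\sigma\sqrt{r/d}+O(\epsilon)$. ∎

### A.5. Proof of Corollary 5.2

By $2p$-wise independence and Khintchine's inequality, $\kappa_{2p}\le\sqrt{2p}$. Since $N\le M^c$ and $cp\ge1$, we have $k\le Ccp\log n$, so $e^{2k/p}\le n^{2Cc}$. As $p\le n^c$, it follows that $k^{28}\Gamma\le n^{C'c}$ for large $n$, with $C'$ independent of $c$. For small enough $c$ we get $(L+1)\eta\to0$, and Theorem 4.2 gives part 1.

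For part 2, let $f$ be the projection onto $\sqrt r$ times the convex hull of the dictionary. It is $(1,M,2)$-certified by Proposition 3.2. This polytope contains $X$, so $|f(y)-X|^2\le\langle e,f(y)-X\rangle$. Taking expectations and bounding the maximum of $M$ Gaussian variables,
$$\operatorname{err}(f)^2\le\sigma\sqrt{2r\log M/n}\to0.\qquad∎$$
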